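# What Are Clusters Worth? A Cube-Root Law for Cluster-Based Data Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-based data pooling (Li, Peng and Rong 2023) spends part of each problem's sample on grouping the problems and shrinks the remaining data within each group. We determine how much it can achieve under mean squared error with Gaussian data, over all clustering algorithms and sample splits. We measure a procedure by its *worth*, the number of extra observations per problem that sample average approximation would need to match it. In the model of Li, Peng and Rong, $M$ clusters given in advance can be worth order $M^2$ observations. We prove that $M$ learned clusters are worth at most order $M^{2/3}$, however far apart the groups are and however large the samples. We also find the exact asymptotic constant and the optimal split. The bound extends to mixtures of log-concave distributions of the means, and for every log-concave distribution we determine the best worth up to a universal factor. When the number of clusters is unrestricted, an exact identity shows that clustering beats direct pooling if and only if the distribution of the means is not Gaussian.

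## 1. Introduction

A retailer with thousands of new products may have only a few sales records for each. Sample average approximation (SAA) treats every product separately. Direct data pooling (Gupta and Kallus 2022) improves on SAA by shrinking all decisions toward one anchor. Li, Peng and Rong (2023), hereafter LPR, observe that one anchor serves a dispersed population poorly. They use $N_1$ of each problem's $N$ observations to form clusters and shrink the other $N-N_1$ toward cluster-specific anchors.

For mean squared error (MSE) with unknown clusters, LPR study means that are uniform on two intervals and a rule that forms two clusters. They prove that clustering helps if the intervals are far apart and $N_1$ is not too large. If the intervals touch, they show that it hurts, subject to an inequality that they check numerically. They also suggest that repeated bisection may improve the method. Three questions remain open. How much can any clustering algorithm gain? How should the sample be split? Is the distance between groups what creates the gain?

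We first let the number of clusters be unrestricted. The gain over direct pooling is then a weighted integral of the squared third central moment of the posterior (Theorem 1). It is positive for every non-Gaussian distribution of the means and every split. In particular, LPR's bisection, run deep enough, helps even when the intervals touch.

Our main result is a lower bound on the cost of every algorithm with $M$ clusters (Theorem 2). Suppose the noise variance is $\sigma^2$ and the means follow a mixture of log-concave groups, each of variance at least $\tau_0^2$. Then, for a universal constant $C$,

$$\text{limiting average cost}\ \ge\ \frac{\sigma^2}{N+C\,M^{2/3}\sigma^2/\tau_0^2}.$$

The bound holds for all splits and all distances between the groups. With given clusters, the corresponding term can be of order $M^2$. In LPR's model we show that the exponent $2/3$ is attained, with an explicit constant, when $N_1$ is of order $M^{4/3}$ (Theorem 3).

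Finally, we return to two clusters. We prove LPR's negative conclusion without their numerical condition, for every symmetric unimodal distribution, and show that skewness can reverse it. An example shows that the $M^{2/3}$ barrier comes from committing to a single split.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 treat unlimited and limited numbers of clusters, and Section 6 concludes. All proofs are in the appendix.

## 2. Literature Review

**Data pooling and clustering.** LPR is the closest work. Cohen, Zhang and Jiao (2022) choose a level of aggregation by hypothesis tests. George (1986) combines shrinkage estimators across partitions. Srinath and Venkataramanan (2018) cluster and shrink the same observation vector. Nonparametric empirical Bayes methods attain the Bayes risk without hard clusters (Jiang and Zhang 2009, Chen and Wu 2026). We know of no earlier bound on split-sample clustering that covers all algorithms.

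**Learning from held-out observations.** Johns (1957), Coey and Cunningham (2019) and Ignatiadis et al. (2023) regress held-out observations on the remaining ones. Pooling with very fine clusters is related to these methods. Averaging over splits, which we use in Section 5.4, is a familiar device that also appears in Ignatiadis et al. (2023).

**Quantization and estimation in Gaussian noise.** Several of our tools are classical. Wolf and Ziv (1970) separate estimation error from quantization error. The quantization estimates go back to Bennett (1948) and Pierce (1970). The evolution of the posterior variance is standard in filtering and stochastic localization (Guo et al. 2011, Eldan 2013). Our contribution is to determine the balance between the information lost by keeping only a label and the gain from cluster-specific shrinkage.

## 3. Problem Setup

There are $K$ problems. Problem $k$ has mean $\mu_k$ and $N$ observations, of which $1\le N_1\le N-2$ are used for clustering.

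**Assumption 1.** The $\mu_k$ are i.i.d. from a distribution $G$ with variance $\tau^2>0$ and all moments finite. Given the means, the observations are independent, and those of problem $k$ have law $\mathcal N(\mu_k,\sigma^2)$.

We assume this throughout. The letters $C,c$ denote positive universal constants that may change between uses. Put

$$t=N_1/\sigma^2,\qquad s=(N-N_1)/\sigma^2,\qquad T=s+t .$$

Given $\mu_k$, the clustering and pooling sample means are $Y_k\sim\mathcal N(\mu_k,1/t)$ and $X_k\sim\mathcal N(\mu_k,1/s)$.

A *clustering algorithm* maps the clustering data of all problems to at most $M$ clusters $\hat C_i$. It may randomize and may know $G$. The decisions are

$$x_k=(1-\lambda_i)X_k+\lambda_i\nu_i,\qquad k\in\hat C_i, \tag{1}$$

where $\nu_i$ is an anchor and $\lambda_i=\alpha_i/(N-N_1+\alpha_i)$ for a shrinkage parameter $\alpha_i$. As in LPR, the cost is $K^{-1}\sum_k(x_k-\mu_k)^2$, and we let $K\to\infty$.

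Let $(\mu,Y,X)$ describe a generic problem. A *label* is a possibly randomized function $B$ of $Y$ with finitely many values. Define

$$f(v)=\frac{v}{1+sv},\qquad R(B)=\mathbb E\,f\big(\operatorname{Var}(\mu\mid B)\big),\qquad R_M=\inf_B R(B),$$

where the infimum is over labels with at most $M$ values.

**Proposition 1.**

(i) For every clustering algorithm with at most $M$ clusters, the lower limit of the cost is at least $R_M$ almost surely. This holds even if $(\lambda_i,\nu_i)$ are chosen using all the data and the true means.

(ii) Suppose the clusters are intervals of $Y_k$ whose cut points converge almost surely to distinct constants, and let $B$ be the limiting label. With LPR's data-driven parameters, the cost converges almost surely to $R(B)$.

SAA has cost $\sigma^2/N$. We therefore define the **worth** of a procedure with cost $R$ as $\sigma^2/R-N$, and write

$$W_M=\sigma^2/R_M-N,\qquad W_M^*=\sup_{N_1,N}W_M .$$

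Direct pooling uses all $N$ observations and has cost $R^{\rm DP}=1/(T+\tau^{-2})$. It is worth $\sigma^2/\tau^2$ observations.

Let $J(G)=\int g'^2/g$ be the Fisher information of $G$, taken to be infinite unless $G$ has an absolutely continuous density $g$. Let $J_t=J_t(G)$ be the Fisher information of the law of $Y$.

## 4. Cluster-based Data Pooling with Many Clusters

Let $R_\infty=\inf_M R_M$. For $u>0$, let $V_u$ and $H_u$ be the posterior variance and third central moment of $\mu$ given an observation with law $\mathcal N(\mu,1/u)$.

**Theorem 1.**

(i) For every split,

$$R^{\rm DP}-R_\infty=\int_0^{t}\mathbb E\left[\frac{(T-u)\,H_u^2}{\big(1+(T-u)V_u\big)^3}\right]du. \tag{2}$$

(ii) If $G$ is Gaussian, no clustering algorithm beats direct pooling. Otherwise $R_\infty<R^{\rm DP}$, and $R_\infty$ strictly decreases in $N_1$ for fixed $N$.

(iii) Let $B_n$ be the label obtained from $n$ rounds of LPR's bisection, which cuts each cluster at its mean of $Y$. Then $R(B_n)\to R_\infty$.

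(iv) $\sup_M W_M^*=\sigma^2J(G)$.

Thus separation between groups is not needed for a gain. With enough clusters, each observation moved from pooling to clustering lowers the cost whenever $G$ is not Gaussian. The trade-off in $N_1$ that LPR report arises from limiting the number of clusters, which we study next.

## 5. Cluster-based Data Pooling with $M$ Clusters

### 5.1. When the Groups are Log-Concave

**Assumption 2.** $G=\sum_jw_jG_j$ is a finite mixture in which each $G_j$ has a log-concave density and variance at least $\tau_0^2>0$.

Uniform, Gaussian, exponential and Laplace groups are all allowed, in any number and at any locations. Some restriction is necessary: if $G$ has two support points, the worth of two clusters grows exponentially in $N_1$.

**Theorem 2.** Under Assumption 2, the following hold for all $M$, $N_1$ and $N$.

(i) We have

$$\frac{W_M}{\sigma^2}\le C\Big(\sum_jw_jJ_t(G_j)+\frac1{\tau_0^2}\Big)-c\min\Big\{t,\ \frac{t^2\tau_0^2}{M^2}\Big\}.$$

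(ii) $W_M\le CM^{2/3}\sigma^2/\tau_0^2$. If $N_1\ge CM^{4/3}\sigma^2/\tau_0^2$, then $W_M<0$, so every algorithm is worse than SAA.

(iii) If $G$ itself is log-concave, then $W_M/\sigma^2\ge J_t-Ct^2\tau^2/M^2$.

Parts (i) and (iii) determine the best worth for each log-concave distribution.

**Corollary 1.** Let $G$ be log-concave. The equation $J_t=t^2\tau^2/M^2$ has a unique positive solution $t_M$, and

$$W_M^*\le C\sigma^2J_{t_M}.$$

If $M\ge C\tau^2/\sigma^2$, some $N_1\in[c\sigma^2t_M,\ \sigma^2t_M]$ gives $W_M\ge c\sigma^2J_{t_M}$ for every $N\ge N_1+2$.

A near-optimal clustering sample size therefore does not grow with $N$. For fixed $M$, giving a fixed fraction of the data to clustering is eventually worse than SAA.

### 5.2. When the Groups are Uniform

The next assumption is LPR's model.

**Assumption 3.** $G$ is uniform on $[a,\frac{a+b}2]\cup[\frac{a+b}2+d(b-a),\ b+d(b-a)]$, where $b>a$ and $d\ge0$.

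It implies Assumption 2 with $\tau_0^2=(b-a)^2/48$ for every $d$. Put $\theta=(b-a)^2/\sigma^2$. For even $M$, suppose one were told which of $M$ equal subintervals of the support contains each mean. Pooling within these given clusters would be worth $12M^2/\theta$ observations.

Let $r$ be the number of endpoints of the support, so $r=2$ if $d=0$ and $r=4$ if $d>0$. Let $\varphi,\Phi$ be the standard normal density and distribution function. Let $v(z)$ be the variance of $\mathcal N(z,1)$ conditioned to be positive, and define

$$\kappa(\beta)=\int_{\mathbb R}\Phi(z)\,\frac{1-v(z)}{\beta+(1-\beta)v(z)}\,dz,\qquad 0\le\beta\le1 .$$

The function $\kappa$ is strictly decreasing. Numerically, $\kappa(0)\approx2.34$ and $\kappa(1)\approx0.90$; the proofs do not use these values.

**Theorem 3.** Under Assumption 3, fix $a,b,d,\sigma$. Let $M\to\infty$ with $\theta N_1/M^{4/3}\to\eta\in(0,\infty)$ and $N_1/N\to\beta\in[0,1]$. Then

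$$\frac{\theta\,W_M}{M^{2/3}}\ \longrightarrow\ r\kappa(\beta)\sqrt\eta-\frac{\eta^2}{12}.$$

The limit is attained by cutting a small neighborhood of the support into equal intervals of $Y$.

To interpret the formula, take $b-a=1$. A fraction of order $t^{-1/2}$ of the problems lies near an endpoint, and each of these gains precision of order $t$. Elsewhere, replacing $Y$ by its label raises the variance from $1/t$ to $1/t+1/(12M^2)$. This loses precision $t^2/(12M^2)$.

**Corollary 2.** Under Assumption 3, with $a,b,d,\sigma$ fixed:

(i) As $M\to\infty$,

$$W_M^*\sim\frac{(3r\kappa(0))^{4/3}}{4\theta}\,M^{2/3}.$$

A sequence $(N_1,N)$ attains this value asymptotically exactly when $\theta N_1\sim(3r\kappa(0))^{2/3}M^{4/3}$ and $N_1/N\to0$.

(ii) As $N_1\to\infty$ with $N_1/N\to\beta$, the least number of clusters with which some algorithm beats direct pooling is asymptotic to

$$(\theta N_1)^{3/4}\big/\sqrt{12\,r\kappa(\beta)}.$$

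The distance $d$ enters only through $r$. Any positive gap multiplies the leading term of $W_M^*$ by $2^{4/3}$, and widening the gap does not change that term further.

### 5.3. When There are Two Clusters

LPR's two-cluster rule has limiting label $B_1=\mathbf 1\{Y>\mathbb E\mu\}$.

**Proposition 2.**

(i) If $G$ is symmetric and unimodal, then $R(B_1)>R^{\rm DP}$ for all $N_1,N,\sigma$.

(ii) If $G$ has skewness $\gamma$, then for fixed $s$, as $t\to0$,

$$R^{\rm DP}-R(B_1)=\frac{t\tau^4}{(1+s\tau^2)^2}\left[\frac2\pi\Big(1+\frac{\gamma^2s\tau^2}{1+s\tau^2}\Big)-1\right]+O(t^{3/2}).$$

Part (i) gives the conclusion of LPR's Theorem 3 without its numerically checked condition. Part (ii) shows that symmetry matters. For exponential means ($\gamma=2$) and $s\tau^2\ge1/5$, the same rule beats direct pooling when $t$ is small, although the population has one mode.

### 5.4. Connection with Cross-Fitting

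Theorem 2 concerns decisions of the form (1). Averaging two such decisions escapes it.

**Proposition 3.** Under Assumption 3, let $N=2N_1$. Shrink the problems with $Y_k<a$ toward $b$ with weight $\lambda=1/(2\sqrt{\theta N_1})$, and leave the others unshrunk. Repeat with the two halves of each sample exchanged, and average the two decisions. For all large $N$, this procedure is worth at least $0.4\sqrt{N/\theta}$. No procedure of any form has an expected cost corresponding to worth above $C\sqrt{N/\theta}$ for large $N$.

Thus two clusters have bounded worth with one split, but reach the optimal order $\sqrt N$ when both splits are averaged.

## 6. Conclusion

With a single split, learning $M$ clusters reduces their best worth in LPR's model from order $M^2$ to order $M^{2/3}$. No clustering algorithm or choice of split avoids this loss. The method can still be improved by using more clusters or by averaging over splits.

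Our results concern MSE, Gaussian noise with a common variance, and the limit $K\to\infty$ taken first. The constants in Theorem 2 are not optimized. We have not treated newsvendor costs or the estimation error that arises when $M$ grows with $K$.

## Appendix: Proofs of Formal Results

Let $q$ be the density of $Y$. Let $m(y)$, $V(y)$ and $H(y)$ be the mean, variance and third central moment of $\mu$ given $Y=y$. Differentiation under the integral and Brown's (1971) identity give

$$m=y+\frac{q'}{tq},\quad m'=tV,\quad V'=tH,\quad(-\log q)''=t(1-tV),\quad J_t=t\,\mathbb E[1-tV]. \tag{3}$$

In particular, $m$ is strictly increasing and $\mathbb EV\le1/t$. We also use these standard facts.

- Products and convolutions of log-concave functions are log-concave.
- A log-concave density of variance $\tau^2$ is bounded by $1/\tau$ and has fourth central moment at most $C\tau^4$ (Lovász and Vempala 2007).
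- Its third central moment is at most $2\tau^3$ in absolute value (Bubeck and Eldan 2019).
- Any density bounded by $D$ has variance at least $1/(12D^2)$.

**Proof of Proposition 1.** (i) Let $\chi_k=(1,\mu_k,X_k)^\top$ and $\Sigma(y)=\mathbb E[\chi\chi^\top\mid Y=y]$, which is continuous. Condition on all clustering data and on the algorithm's randomness. The $\chi_k$ are then independent, and the law of $\chi_k$ depends only on $Y_k$. Hence each entry of

$$K^{-1}\sum_{k\in\hat C_i}\big(\chi_k\chi_k^\top-\Sigma(Y_k)\big)$$

has fourth moment $O(K^{-2})$ and tends to zero almost surely. By the strong law, almost surely the empirical laws of the $Y_k$ converge weakly to $q(y)\,dy$, and $\|\Sigma\|$ is uniformly integrable under them.

Fix such an outcome and a subsequence along which the cost tends to its lower limit. Along a further subsequence, the measures $K^{-1}\sum_{k\in\hat C_i}\delta_{Y_k}$ converge to $p_i(y)q(y)\,dy$, where $p_i\ge0$ and $\sum_ip_i=1$. The $p_i$ define a label $B$, and

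$$K^{-1}\sum_{k\in\hat C_i}\chi_k\chi_k^\top\to\mathbb E[\chi\chi^\top;B=i].$$

The cost contributed by cluster $i$ is at least $K^{-1}$ times the residual sum of squares from regressing $\mu_k$ on $(1,X_k)$ in that cluster. If $\mathbb P(B=i)>0$, the limiting design matrix is nonsingular. Since $X-\mu$ is independent of $(\mu,B)$ and has variance $1/s$, this lower bound converges to $\mathbb P(B=i)f(\operatorname{Var}(\mu\mid B=i))$. Summing over $i$ proves (i).

(ii) The same moments now converge along the whole sequence. LPR take $\nu_i$ to be the cluster average of the $X_k$. Their $\lambda_i$ is the cluster average of the estimated variances of the $X_k$, divided by the empirical variance of the $X_k$ in the cluster. These converge to $\mathbb E[\mu\mid B=i]$ and $1/(1+s\operatorname{Var}(\mu\mid B=i))$, which give the population regression. ∎

The proofs of the theorems use the following lemma.

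**Lemma 1.** For a label $B$, let $\nu_i=\mathbb E[\mu\mid B=i]$, $\Delta=\min_i|m(Y)-\nu_i|$ and $Q=\mathbb E\operatorname{Var}(m(Y)\mid B)$. Then

$$R(B)\ge\mathbb Ef(V+\Delta^2), \tag{4}$$

$$J_t-t^2Q\ \le\ \frac1{R(B)}-T\ \le\ \mathbb E\frac1{V+\Delta^2}-t. \tag{5}$$

*Proof.* We have $\operatorname{Var}(\mu\mid B)=\mathbb E[V+(m-\nu_B)^2\mid B]$, and $f$ is increasing and concave. Jensen's inequality gives both (4) and $R(B)\le f(\mathbb EV+Q)$.

Note that $1/f(v)=s+1/v$. The left inequality in (5) follows from $1/v\ge2t-t^2v$ and (3). The right one follows from (4) and $1/\mathbb Ef\le\mathbb E[1/f]$. ∎

**Proof of Theorem 1.** We begin with (iii). Let $\bar Y_n=\mathbb E[Y\mid B_n]$. The sign of $Y-\bar Y_n$ is constant on each cell of $B_{n+1}$, so

$$\mathbb E|Y-\bar Y_n|=\mathbb E|\bar Y_{n+1}-\bar Y_n|.$$

The right side tends to zero by martingale convergence. Thus the $B_n$ generate $\sigma(Y)$ up to null sets, and $\operatorname{Var}(\mu\mid B_n)\to V$ almost surely. Since $f$ is bounded, $R(B_n)\to\mathbb Ef(V)$. By (4), this limit equals $R_\infty$.

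(i) Let $S_u=u\mu+\omega_u$, where $\omega$ is an independent Brownian motion. Put

$$\Psi(u,z)=\log\int e^{zw-uw^2/2}\,G(dw).$$

The posterior mean, variance and third central moment given $S_u=z$ are the first three $z$-derivatives of $\Psi$. For this part, denote them by $m,V,H$. Differentiating $\partial_u\Psi=-(V+m^2)/2$ twice in $z$ yields

$$\partial_uV+m\,\partial_zV+\tfrac12\partial_z^2V=-V^2. \tag{6}$$

Apply Itô's formula to $F(u,V(u,S_u))$, where $F(u,v)=v/(1+(T-u)v)$. All integrands are bounded by polynomials in $|\mu|$ and absolute posterior moments. By Jensen's inequality, their moments are bounded uniformly in $u$. Taking expectations, and using $\mathbb E[\mu\mid S_u]=m$ and (6), gives

$$\frac d{du}\mathbb EF(u,V_u)=\mathbb E\big[\partial_uF-V_u^2\,\partial_vF+\tfrac12H_u^2\,\partial_v^2F\big].$$

The first two terms cancel, and $\frac12\partial_v^2F=-(T-u)/(1+(T-u)v)^3$. As $u\downarrow0$, $V_u\to\tau^2$ in probability, so $\mathbb EF\to R^{\rm DP}$. At $u=t$, $\mathbb EF=R_\infty$. This proves (2).

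(ii) If $G$ is Gaussian, $H_u=0$. Conversely, suppose $H_u=0$ almost surely for some $u>0$. Since $S_u$ has a positive density, $\Psi(u,\cdot)$ is quadratic. Then $e^{-uw^2/2}G(dw)$ is proportional to a Gaussian measure, so $G$ is Gaussian. For every other $G$, the integrand in (2) is therefore positive on $(0,T)$.

(iv) The van Trees inequality bounds the mean squared error of any estimator of $\mu$ below by $1/(T+J(G))$. Hence $W_M\le\sigma^2J(G)$. Along the labels $B_n$ we have $Q\to0$, so (5) gives $\sup_MW_M\ge\sigma^2J_t$. Let $t\to\infty$ and use the weak lower semicontinuity of Fisher information. ∎

The proof of Theorem 2 requires one more lemma. Write $\Lambda=\mathbb E[1/V]-t$, which is nonnegative because $\mathbb EV\le1/t$.

**Lemma 2.** If $G$ is log-concave with variance $\tau^2$, then:

(a) $tV\le1$, and $(tV)^{-1/2}$ is a $1$-Lipschitz function of $\sqrt t\,y$;

(b) $J_t\le\sqrt{2\pi t}/\tau$;

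(c) $\Lambda\le102\,(J_t+\tau^{-2})$.

*Proof.* Multiplying $\mu$ and $Y$ by $\sqrt t$, we may assume $t=1$. Write $Y=\mu+Z$ and $J=J_1$.

(a) The density $q$ is log-concave, so $V\le1$ by (3). Each posterior is log-concave, so $w=V^{-1/2}$ satisfies $|w'|=|H|/(2V^{3/2})\le1$.

(b) Put $D=1/\tau$. Given $Y=y$, the density of $Z$ is at most $(D/q(y))\varphi$. Hence, for every real $\ell$,

$$e^{\ell\,\mathbb E[Z\mid Y=y]}\le(D/q(y))\,e^{\ell^2/2}.$$

Optimizing over $\ell$ gives $|q'/q|=|\mathbb E[Z\mid Y=y]|\le\sqrt{2\log(D/q)}$. Since $q$ is unimodal,

$$J=\int|q'|\,|q'/q|\le2\int_0^D\sqrt{2\log(D/u)}\,du=\sqrt{2\pi}\,D .$$

(c) Let $I$ be a connected component of the open set $\{V<1/2\}$, and let $y_I$ maximize $q$ on its closure. On $I$, the function $\psi=-\log q$ satisfies $\psi''\ge1/2$. It follows that $(y-y_I)\psi'(y)\ge(y-y_I)^2/2$. Integration by parts gives $\int_I(y-y_I)\psi'q\le\int_Iq$. Therefore $\mathbb E[(Y-y_I)^2\mid Y\in I]\le2$, and by (a),

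$$\mathbb E[w^2\mid Y\in I]\le2w(y_I)^2+4 .$$

If $y_I$ is an endpoint of $I$, then $w(y_I)^2=2$. Otherwise $y_I$ is a global mode of $q$, so $q(y_I)^{-2}\le12(1+\tau^2)$. The posterior density at $Y=y_I$ is bounded by $\varphi(0)/(\tau q(y_I))$, and hence

$$w(y_I)^2\le\frac{12\varphi(0)^2}{\tau^2q(y_I)^2}\le23(1+\tau^{-2}).$$

In both cases $\mathbb E[w^2\mid Y\in I]\le50(1+\tau^{-2})$.

Now $J=\mathbb E[1-V]\le1$, so $\mathbb P(V<1/2)\le2J$. On $\{V\ge1/2\}$ we have $1/V-1\le2(1-V)$. Summing over the components,

$$\Lambda\le2J+100J(1+\tau^{-2})\le102(J+\tau^{-2}).\qquad∎$$

**Proof of Theorem 2.** (i) Let $\tilde V$ be the posterior variance when the mixture component is also revealed. Then $V\ge\mathbb E[\tilde V\mid Y]$, so $1/V\le\mathbb E[1/\tilde V\mid Y]$. Lemma 2(c) gives

$$\Lambda\le102\Big(\sum_jw_jJ_t(G_j)+\tau_0^{-2}\Big).$$

It therefore suffices to prove, for each label with at most $M$ values,

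$$1/R(B)-T\le2\Lambda-c\min\{t,\ t^2\tau_0^2/M^2\}. \tag{7}$$

If $\Lambda>t$, then (5) bounds the left side by $\Lambda\le2\Lambda-t$, which suffices.

Suppose $\Lambda\le t$. Then $\mathbb E[1/V]\le2t$ and $\mathbb EV\le1/t$. By Markov's inequality, the events $\{V<1/(8t)\}$ and $\{V>4/t\}$ each have probability at most $1/4$. Put $\epsilon=\tau_0/(64M)$. Since $q\le1/\tau_0$ and $m'=tV>0$,

$$\mathbb P\big(\Delta\le\epsilon,\ V\ge1/(8t)\big)\le\frac8{\tau_0}\int\mathbf 1\Big\{\min_i|m(y)-\nu_i|\le\epsilon\Big\}\,m'(y)\,dy\le\frac{16M\epsilon}{\tau_0}=\frac14 .$$

So with probability at least $1/4$ we have both $V\le4/t$ and $\Delta>\epsilon$. On that event,

$$\frac1V-\frac1{V+\Delta^2}\ge\frac{\epsilon^2}{(4/t)(4/t+\epsilon^2)}\ge\min\Big\{\frac t8,\ \frac{t^2\epsilon^2}{32}\Big\}.$$

The left side is always nonnegative, so (5) gives (7).

(ii) Put $x=t\tau_0^2$. Part (i) and Lemma 2(b) give

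$$W_M\tau_0^2/\sigma^2\le C(1+\sqrt x)-c\min\{x,\ x^2/M^2\}. \tag{8}$$

If $x\ge C_1M^{4/3}$ with $C_1\ge1$, the minimum is at least $\sqrt{C_1x}$. The right side is then negative for a large universal $C_1$. For smaller $x$, it is at most $C(1+\sqrt{C_1})M^{2/3}$.

(iii) Let $\rho^4=\mathbb E(\mu-\mathbb E\mu)^4$ and $\zeta=(m(Y)-\mathbb E\mu)/\rho$, so that $\mathbb E\zeta^4\le1$. With $n=\lceil M/2\rceil$, round $\zeta$ toward zero onto the $2n-1\le M$ points $\pm j/(n-j)$, $0\le j<n$.

The map $u\mapsto u/(1-u)$ is convex, and its derivative at $u=|\zeta|/(1+|\zeta|)$ is $(1+|\zeta|)^2$. The rounding error is thus at most $(1+|\zeta|)^2/n$. For the resulting label,

$$Q\le16\rho^2/n^2\le C\tau^2/M^2 .$$

Apply (5). ∎

**Proof of Corollary 1.** The Itô computation above, with $F(u,v)=v$, gives $\frac d{dt}\mathbb EV_t=-\mathbb EV_t^2$. By (3) and Lemma 2(a),

$$0\le\frac{dJ_t}{dt}=\mathbb E(1-tV)^2\le\frac{J_t}t .$$

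Thus $J_t$ is nondecreasing and $J_t/t$ is nonincreasing. Also $t/(1+t\tau^2)\le J_t\le t$, where the lower bound is the Cramér–Rao inequality. Hence $t_M$ exists and is unique. Moreover $x=t_M\tau^2$ satisfies $x(1+x)\ge M^2$. It follows that $t_M\ge M/(2\tau^2)$ and $J_{t_M}\ge1/(3\tau^2)$.

Write $t=ut_M$ and apply Theorem 2(i) with one component. If the minimum there equals $t$, Lemma 2(b) bounds the right side by $C/\tau^2$. Otherwise the right side is at most

$$C/\tau^2+J_{t_M}\big(C\max\{1,u\}-cu^2\big).$$

Both bounds are at most $CJ_{t_M}$.

For $u\le1$, Theorem 2(iii) gives $W_M/\sigma^2\ge J_{t_M}(u-C_2u^2)$ for a universal $C_2\ge1$. Choose $u\in[1/(4C_2),1/(2C_2)]$ such that $N_1=u\sigma^2t_M$ is an integer. This is possible when $M\ge4C_2\tau^2/\sigma^2$. ∎

**Proof of Theorem 3.** Rescale so that $b-a=1$. Then $t=\theta N_1$ and $\theta W_M=1/R_M-T$. Put $\beta'=t/T$ and

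$$h(v)=\frac{1-v}{\beta'+(1-\beta')v},\qquad U(B)=t\,\mathbb E\,h\big(t\operatorname{Var}(\mu\mid B)\big).$$

The function $h$ is decreasing and convex, with $h(1)=0$ and $h'(1)=-1$. Since $1-Tf(v)=\beta'h(tv)$,

$$1/R(B)-T=\frac{U(B)}{1-U(B)/T}.$$

As $T\ge t$, it suffices to show that

$$\sup_BU(B)=r\kappa(\beta)\sqrt t-\frac{t^2}{12M^2}+o(\sqrt t). \tag{9}$$

*Step 1: the posterior.* Let $\mathcal S$ be the support and $\mathcal S^+$ its $t^{-1/4}$-neighborhood. Let $\mathcal S^-$ be the set of points of $\mathcal S$ at distance at least $t^{-1/4}$ from its endpoints. The posterior is $\mathcal N(y,1/t)$ conditioned on $\mathcal S$, and $q(y)$ is the probability of that conditioning event. Write $\varepsilon$ for terms that decay uniformly faster than every power of $t$. Gaussian tail bounds give the following.

- (a) On $\mathcal S^-$, we have $q=1+\varepsilon$, $m=y+\varepsilon$ and $tV=1+\varepsilon$.
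- (b) $\mathbb P(Y\notin\mathcal S^+)=\varepsilon$, and $tV\le1+\varepsilon$ on $\mathcal S^+$. Indeed, for $y\in\mathcal S^+$ the farther interval, if there is one, has posterior mass $\varepsilon$. Lemma 2(a) applies to the nearer interval.
- (c) At signed inward distance $z/\sqrt t$ from an endpoint, $q\to\Phi(z)$, $|q'|/\sqrt t\to\varphi(z)$ and $tV\to v(z)$, locally uniformly in $z$.

*Step 2: the gain at the endpoints.* Revealing which interval contains $\mu$ can only increase $\mathbb Eh(tV)$, because $h$ is decreasing and convex. After this is revealed, an interval of length $A/\sqrt t$ contributes

$$\frac2{\sqrt t}\int_{-\infty}^{A/2}P_A(z)\,h(v_A(z))\,dz .$$

Here $P_A(z)=\Phi(z)-\Phi(z-A)$, and $v_A(z)$ is the variance of $\mathcal N(z,1)$ conditioned on $[0,A]$.

We have $0\le h(v_A)\le(1-v_A)/v_A$. For large $A$, Lemma 2(a) gives $1/v_A(z)\le C(1+|z|)^2$, since $v_A(0)\to1-2/\pi$. Furthermore,

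$$P_A(1-v_A)\le Ce^{-z^2/4}\qquad(z\le A/2).$$

For $z\le0$, this follows from $P_A\le\Phi(z)$. For $0\le z\le A/2$ and $A\ge2$, it follows from $P_A\ge1/3$ and the truncated normal formula

$$P_A(1-v_A)=z\varphi(z)+(A-z)\varphi(A-z)+\frac{(\varphi(z)-\varphi(A-z))^2}{P_A}.$$

Dominated convergence now shows that $\kappa(\beta)$ is finite and

$$t\,\mathbb Eh(tV)\le(r\kappa(\beta)+o(1))\sqrt t. \tag{10}$$

*Step 3: the loss from any label.* By (4), $U(B)\le t\,\mathbb Eh(tV+t\Delta^2)$. Let $\Delta_0=\min\{\Delta,1/(2M)\}$. Since $t/M^2\to0$, fact (a) gives, on $\mathcal S^-$,

$$h(tV)-h(tV+t\Delta^2)\ge(1-o(1))\,t\Delta_0^2 .$$

Elsewhere the difference is nonnegative. There are at most $M$ anchors, so (a) also gives

$$\mathbb P(Y\in\mathcal S^-,\ \Delta>u)\ge1-2Mu-o(1),$$

uniformly in $u$ and $B$. Hence

$$\mathbb E[\Delta_0^2;\,Y\in\mathcal S^-]\ge\int_0^{1/(2M)}2u\,(1-2Mu-o(1))\,du=\frac{1-o(1)}{12M^2}.$$

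Together with (10), this proves the upper bound in (9).

*Step 4: a matching label.* Tile $\mathcal S^+$ by at most $M-3$ intervals of equal length $\ell=(1+o(1))/M$. Use these tiles and the at most three remaining intervals as clusters.

By (b), $m$ is $(1+\varepsilon)$-Lipschitz on each tile. The conditional variance of $Y$ is at most $\ell^2$ on every tile. It is $(1+o(1))\ell^2/12$ on tiles inside $\mathcal S^-$, which have total probability $1-o(1)$. The remaining intervals contribute $\varepsilon$ to $Q$, because $m$ is bounded. Thus $Q\le(1+o(1))/(12M^2)$.

Let $h_0(v)=h(v)-(1-v)$, which is nonnegative by convexity. By (3),

$$U(B)=J_t+t\,\mathbb Eh_0\big(t\operatorname{Var}(\mu\mid B)\big)-t^2Q .$$

Since $\ell\sqrt t\to0$, the tile at scaled distance $z$ from an endpoint has $t\operatorname{Var}(\mu\mid B)\to v(z)$. Both $J_t=\int q'^2/q$ and the $h_0$ term have nonnegative integrands. By (c) and Fatou's lemma at each endpoint, their sum divided by $\sqrt t$ has lower limit at least

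$$r\int\left[\frac{\varphi^2}\Phi+\Phi\,\frac{1-v}{\beta+(1-\beta)v}-\Phi(1-v)\right]dz=r\kappa(\beta).$$

The equality uses $\Phi(1-v)=z\varphi+\varphi^2/\Phi$. This proves (9). ∎

**Proof of Corollary 2.** (i) Theorem 3 shows that $W_M^*$ is at least of order $M^{2/3}$. By (8), along any asymptotically maximizing sequence the ratio $\theta N_1/M^{4/3}$ stays in a compact subset of $(0,\infty)$. Pass to subsequences and apply Theorem 3.

For $A>0$, the function $A\sqrt\eta-\eta^2/12$ has its unique maximum $(3A)^{4/3}/4$ at $\eta=(3A)^{2/3}$. The function $\kappa$ has its unique maximum at $0$. The claim follows.

(ii) The worth of direct pooling is constant, and $W_M$ is nondecreasing in $M$. The limit in Theorem 3 changes sign at $\eta^{3/2}=12r\kappa(\beta)$. Apply the theorem with $M$ equal to $1\pm\epsilon$ times the stated value, rounded to an integer, and let $\epsilon\downarrow0$. ∎

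**Proof of Proposition 2.** Center $G$ so that $\mathbb E\mu=0$.

(i) Let $\psi=2\Phi-1$ and $\nu=\mathbb E[\mu\,\psi(\sqrt t\,\mu)]\ge0$. By symmetry, $R(B_1)=f(\tau^2-\nu^2)$, whereas $R^{\rm DP}=f(\tau^2/(1+t\tau^2))$. We must show that $\nu<\rho(\tau^2)$, where $\rho(v)=v\sqrt{t/(1+tv)}$.

By Khinchine's theorem, $G$ is a mixture of centered uniform distributions. The quantities $\nu$ and $\tau^2$ are linear in this mixture, and $\rho$ is concave. It therefore suffices to treat the uniform distribution on $[-A/\sqrt t,A/\sqrt t]$ with $A>0$. The required inequality becomes

$$\int_0^1u\,\psi(Au)\,du<(3+9/A^2)^{-1/2}.$$

By concavity of $\psi$ on $[0,\infty)$, the left side is at most $\frac12\psi(2A/3)$. Comparing the Gaussian measures of a centered square and a centered disc of equal area gives Pólya's bound $\psi(x)^2\le1-e^{-2x^2/\pi}$. With $z=8A^2/(9\pi)$, it remains to check that

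$$z+\frac{4z}{e^z-1}>\frac8\pi .$$

This is clear for $z\ge3$. The convex function $z/(e^z-1)$ lies above its tangent at $1$, and hence above $0.92-0.34z$ for $z\ge0$. For $z\le3$, the left side is therefore at least $3.68-0.36z\ge2.6>8/\pi$.

(ii) Put $\epsilon=\sqrt{2t/\pi}$. Given $\mu$, the two labels have probabilities $\frac12(1\pm\epsilon\mu)+O(t^{3/2}|\mu|^3)$. Thus the clusters have probabilities $\frac12+O(t^{3/2})$ and variances

$$\tau^2\pm\epsilon\gamma\tau^3-\epsilon^2\tau^4+O(t^{3/2}).$$

Taylor expansion of $f$ gives

$$R(B_1)=f(\tau^2)-\frac{\epsilon^2\tau^4}{(1+s\tau^2)^2}-\frac{\epsilon^2\gamma^2s\tau^6}{(1+s\tau^2)^3}+O(t^{3/2}).$$

Subtract this from $R^{\rm DP}=f(\tau^2)-t\tau^4/(1+s\tau^2)^2+O(t^2)$. ∎

**Proof of Proposition 3.** Rescale so that $a=0$ and $b=1$. Write $Y=\mu+Z/\sqrt t$ and $X=\mu+Z'/\sqrt t$, so that $T=2t$. Let $D=\lambda\mathbf 1\{Y<0\}(1-X)$, and define $D'$ by exchanging $X$ and $Y$. The decision is $(X+Y+D+D')/2$. By symmetry and convexity, its cost $R$ satisfies

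$$R\le\frac1T+\frac{\mathbb E[(Z+Z')D]}{\sqrt t}+\mathbb ED^2 .$$

We have $\mathbb E[Z'D]=-\lambda\,\mathbb P(Y<0)/\sqrt t\le0$. Since $G$ has density one on $[0,1/2]$,

$$\mathbb E[ZD]=-\lambda\,\mathbb E\big[\varphi(\sqrt t\mu)(1-\mu)\big]=-\frac{\lambda(1+o(1))}{2\sqrt t},$$

$$\mathbb ED^2=\lambda^2\,\mathbb E\big[\Phi(-\sqrt t\mu)\big((1-\mu)^2+1/t\big)\big]=\frac{\lambda^2(\varphi(0)+o(1))}{\sqrt t}.$$

With $\lambda=1/(2\sqrt t)$, it follows that

$$1/R-T\ge T^2(1/T-R)\ge(1-\varphi(0)-o(1))\sqrt t .$$

This exceeds $0.4\sqrt T$ for large $T$. Since $T=\theta N$ and the worth is $(1/R-T)/\theta$, the first claim follows.

Finally, every procedure has expected cost at least the Bayes risk, which equals $(1-J_T/T)/T$ by (3). Convexity of Fisher information and Lemma 2(b) give $J_T\le C\sqrt T$. Therefore $1/R-T\le J_T/(1-J_T/T)\le C\sqrt T$ for large $T$. ∎
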